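\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,bm,natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\allowdisplaybreaks

\def\wcp{\mbox{{\rm w}$C_p$}}
\def\ucp{\mbox{{\rm u}$C_p$}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\E{{\rm E}}
\def\P{{\rm P}}
\def\PN{\mathbb{P}_N}
\def\oP{{\rm o}_{\rm P}}
\def\OP{{\rm O}_{\rm P}}

\title{\Large\bf A short derivation of the $C_p$ criteria\\ for semiparametric causal inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
For marginal structural models, Baba and Ninomiya obtained six $C_p$ criteria by combining two mean squared errors with three semiparametric estimators.
We derive all six by one short argument.
Each estimator has an estimating function whose propensity-weighted sum over the treatments contains no nuisance parameter.
Differentiating this finite sum shows that the nuisance estimates may be replaced by their true values, and every penalty is then the same inner product.
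No nuisance estimator is expanded, and no derivative of an estimating function is calculated.
We also show by an example that, for the unweighted criterion, the original evaluation by a main term cannot be strengthened to convergence of the exact expectation.
\end{abstract}

\section{Introduction}\label{sec1}

A marginal structural model (\citealt{RobHB00}) describes the means of several potential outcomes, of which each subject reveals only one.
Under confounding, it is usually fitted by inverse-probability-weighted estimation (\citealt{RobRZ94}) or doubly robust estimation (\citealt{BanRob05}).
For example, the mean outcome may be a polynomial in the dose, and then its degree has to be selected from the data.

For this problem, \cite{Pla13} combined a weighted goodness-of-fit term with the usual penalty.
\cite{BabNin16} derived the penalty from a mean squared error instead; see \cite{BabKN17} for the journal version.
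The main result of the 2016 paper, whose numbering we use, is its Theorems 1--3.
They give a weighted criterion \wcp\ and an unweighted criterion \ucp\ in each of three cases:
\begin{itemize}
\item[(I)] inverse-probability-weighted estimation with known propensity scores;
\item[(II)] inverse-probability-weighted estimation with estimated propensity scores;
\item[(III)] doubly robust estimation with both nuisance models correctly specified.
\end{itemize}
That derivation expands the three estimators separately, following \cite{HosKS06} and \cite{Hos07} for the last two.
For each criterion, it then evaluates a multiple sum over samples and treatments according to which indices coincide.
The approach has since been extended to nonlinear models (\citealt{BabNin21}), sparse estimation (\citealt{Nin22}) and difference-in-differences (\citealt{BabNin25}).
Section 3.3 of \cite{BabNin21}, for instance, treats case (II) by expanding the maximum likelihood estimator, inserting it into an expansion of the weights, and evaluating a fourfold sum.
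\cite{IbaYan21} give a quasi-Bayesian counterpart of \wcp\ for case (I).

In this paper, we replace these calculations by one algebraic identity, \eqref{key} below, and one inner product, \eqref{pen}.
The tools are classical.
Subtracting the regression on a nuisance score is due to \cite{Ney59}; see also \cite{Che18}.
Differentiating an unbiasedness identity to find the effect of a substituted estimator is the idea of \cite{Pie82} and of the generalized information equality (\citealt{NewMcF94}).
The description of cases (II) and (III) by projections goes back to \cite{RobRZ94}, and covariance forms of penalties appear in \cite{KonKit96} and \cite{Efr04}.
Our contribution is to arrange these ideas so that the six criteria need only one calculation.
No result of these papers is assumed.

Section \ref{sec2} fixes the model and the estimators, and Section \ref{sec3} contains the proof.
Section \ref{sec4}, which the proof does not need, discusses the meaning of the asymptotic evaluation and the case of missing data.

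\section{Preliminary}\label{sec2}

\subsection{Model and assumptions}\label{sec2_1}

The model is that of \cite{BabNin16}.
The potential outcomes are
\begin{align*}
\bm{y}^{(h)}=\bm{X}^{(h)}\bm{\beta}+\bm{\varepsilon}\in\mathbb{R}^m \qquad (h=1,\ldots,H),
\end{align*}
where $\bm{\beta}\in\mathbb{R}^p$, $\E[\bm{\varepsilon}]=\bm{0}$ and $\E[\bm{\varepsilon}\bm{\varepsilon}^{\T}]=\sigma^2\bm{I}$.
Each $\bm{X}^{(h)}$ is a function, possibly constant, of an observed confounder $\bm{z}$ and is independent of $\bm{\varepsilon}$, and $\sum_h\E[\bm{X}^{(h)\T}\bm{X}^{(h)}]=\bm{I}$.
Let $a$ be the treatment received and $e^{(h)}\equiv\P(a=h\mid\bm{z})>0$ the propensity score.
Assignment is weakly ignorable, that is, $\bm{y}^{(h)}\perp 1_{\{a=h\}}\mid\bm{z}$ for each $h$.
Equivalently, $\P(a=h\mid\bm{z},\bm{\varepsilon})=e^{(h)}$.

\emph{A symbol without its superscript is evaluated at the treatment received.}
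Thus $\bm{y}=\bm{y}^{(a)}$ is the observed outcome, $\bm{X}=\bm{X}^{(a)}$ and $e=e^{(a)}$.
For functions $f^{(h)}$ of $(\bm{z},\bm{\varepsilon})$ such that $f=f^{(a)}$ is nonnegative or integrable, conditioning on $(\bm{z},\bm{\varepsilon})$ gives
\begin{align}
\E[f]=\sum_{h=1}^H\E\big[e^{(h)}f^{(h)}\big].
\label{ign}
\end{align}
This is our only use of ignorability.
There are $N$ independent and identically distributed samples, indexed by $i$, and we write $\PN f\equiv N^{-1}\sum_{i=1}^Nf_i$.

Let $\bm{\xi}^{(h)}\equiv\bm{X}^{(h)\T}\bm{\varepsilon}$.
Since $\bm{X}^{(h)}$ and $\bm{\varepsilon}$ are independent,
\begin{align}
\E[\bm{\xi}^{(h)}]=\bm{0},\qquad
\sum_{h=1}^H\E\big[\|\bm{\xi}^{(h)}\|^2\big]=\sigma^2\sum_{h=1}^H{\rm tr}\,\E[\bm{X}^{(h)\T}\bm{X}^{(h)}]=\sigma^2p.
\label{mom}
\end{align}

\subsection{Estimation method}\label{sec2_2}

Cases (II) and (III) use a correct model $e^{(h)}(\bm{\alpha})$ for the propensity score, and case (III) also uses a correct model $\bm{\mu}^{(h)}(\bm{\gamma})$ for $\E[\bm{y}^{(h)}\mid\bm{z}]$.
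The nuisance parameter $\bm{\theta}$ is $\bm{\alpha}$ in (II) and $(\bm{\alpha},\bm{\gamma})$ in (III).
Its true value is $\bm{\theta}^*$ and its maximum likelihood estimator is $\hat{\bm{\theta}}$.
\emph{An omitted argument means the true value.}
In (I) there is no nuisance parameter, and all such arguments are to be deleted.

The estimator is $\hat{\bm{\beta}}\equiv\hat{\bm{G}}^{-1}\hat{\bm{g}}$, where
\begin{align*}
\hat{\bm{G}}&=\PN\frac{\bm{X}^{\T}\bm{X}}{e(\hat{\bm{\alpha}})}, &
\hat{\bm{g}}&=\PN\frac{\bm{X}^{\T}\bm{y}}{e(\hat{\bm{\alpha}})} && \text{in (I), (II)},\\
\hat{\bm{G}}&=\PN\sum_{k}\bm{X}^{(k)\T}\bm{X}^{(k)}, &
\hat{\bm{g}}&=\PN\Big[\frac{\bm{X}^{\T}\{\bm{y}-\bm{\mu}(\hat{\bm{\gamma}})\}}{e(\hat{\bm{\alpha}})}+\sum_{k}\bm{X}^{(k)\T}\bm{\mu}^{(k)}(\hat{\bm{\gamma}})\Big] && \text{in (III)}.
\end{align*}
We define
\begin{align*}
\bm{s}^{(h)}(\bm{\alpha})&\equiv\frac{\partial\log e^{(h)}(\bm{\alpha})}{\partial\bm{\alpha}}, &
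\bm{\eta}^{(h)}(\bm{\gamma})&\equiv\bm{X}^{(h)\T}\{\bm{\mu}^{(h)}(\bm{\gamma})-\bm{X}^{(h)}\bm{\beta}\},\\
\bm{J}&\equiv\E[\bm{s}\bm{s}^{\T}]=\sum_h\E[e^{(h)}\bm{s}^{(h)}\bm{s}^{(h)\T}], &
\bm{\Lambda}&\equiv\E[\bm{\xi}\bm{s}^{\T}/e]=\sum_h\E[\bm{\xi}^{(h)}\bm{s}^{(h)\T}].
\end{align*}
Because the propensity scores sum to one and the outcome model is correct,
\begin{align}
\sum_{h=1}^He^{(h)}(\bm{\alpha})\bm{s}^{(h)}(\bm{\alpha})=\bm{0},\qquad
\bm{\eta}^{(h)}=\E[\bm{\xi}^{(h)}\mid\bm{z}].
\label{basic}
\end{align}

The original theorems leave their regularity conditions implicit.
We use the usual ones, of which case (I) needs only the first.
\begin{itemize}
\item[(R1)] $\sum_h\E[\|\bm{\xi}^{(h)}\|^2/e^{(h)}]<\infty$; this sum appears in \wcp\ itself.
\item[(R2)] On a closed ball around $\bm{\theta}^*$, $e^{(h)}(\bm{\alpha})$ is positive and of class $C^2$.
The matrix $\bm{X}^{\T}\bm{X}/e(\bm{\alpha})$ and the first derivatives of $\bm{\xi}/e(\bm{\alpha})$ and $\bm{s}(\bm{\alpha})$ are bounded there by an integrable variable.
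In (III), $\bm{\eta}^{(h)}(\bm{\gamma})$ is of class $C^1$, and the bound also applies to the first derivatives of $\bm{\eta}(\bm{\gamma})/e(\bm{\alpha})$ and $\sum_k\bm{\eta}^{(k)}(\bm{\gamma})$.
\item[(R3)] The likelihood estimation is regular: $\bm{J}$ is finite and nonsingular, $\hat{\bm{\theta}}-\bm{\theta}^*=\OP(N^{-1/2})$, and the likelihood equation $\PN\bm{s}(\hat{\bm{\alpha}})=\bm{0}$ holds with probability tending to one.
\end{itemize}

The bounds in (R2) serve the following standard purpose.
If $\bm{F}(\bm{\theta})$ is continuous on the ball and bounded there by an integrable variable, then
\begin{align}
\PN\bm{F}(\bm{\theta})=\E[\bm{F}]+\oP(1)\quad\text{uniformly on the segment from $\bm{\theta}^*$ to $\hat{\bm{\theta}}$}.
\label{lln}
\end{align}
Indeed, for small $\delta>0$ let $M_\delta\equiv\sup_{\|\bm{\theta}-\bm{\theta}^*\|\le\delta}\|\bm{F}(\bm{\theta})-\bm{F}\|$.
With probability tending to one, the error in \eqref{lln} is at most $\|\PN\bm{F}-\E[\bm{F}]\|+\PN M_\delta=\E[M_\delta]+\oP(1)$, and $\E[M_\delta]\to0$ as $\delta\to0$ by dominated convergence.

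\section{Model selection criteria}\label{sec3}

\subsection{Mean squared errors}\label{sec3_1}

Let us recall how the criteria are defined.
Put $d^{(h)}\equiv1$ for \wcp\ and $d^{(h)}\equiv e^{(h)}$ for \ucp, so that the weight $d/e$ is $1/e$ or $1$, and let $\bm{v}\equiv d\bm{\xi}/e$.
The weighted and unweighted mean squared errors are the expectations of
\begin{align}
\sum_{i=1}^N\frac{d_i}{e_i}\|\bm{X}_i(\hat{\bm{\beta}}-\bm{\beta})\|^2
=\sum_{i=1}^N\frac{d_i}{e_i}\|\bm{y}_i-\bm{X}_i\hat{\bm{\beta}}\|^2
-\sum_{i=1}^N\frac{d_i}{e_i}\|\bm{\varepsilon}_i\|^2
+2\sum_{i=1}^N\bm{v}_i^{\T}(\hat{\bm{\beta}}-\bm{\beta}).
\label{dec}
\end{align}
The criterion of Section 3.1 of \cite{BabNin16} keeps the first term on the right, drops the second, and replaces the third by a penalty.
The penalty is the expectation of the third term, under the model above, after $\hat{\bm{\beta}}-\bm{\beta}$ has been replaced by its main term.
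We therefore have to find this main term and take one expectation.

\subsection{Main term for the three estimators}\label{sec3_2}

Let us define $\bm{\psi}^{(h)}(\bm{\theta})\equiv\bm{\xi}^{(h)}/e^{(h)}(\bm{\alpha})-\bm{c}^{(h)}(\bm{\theta})$, where
\begin{align}
\bm{c}^{(h)}(\bm{\theta})\equiv
\begin{cases}
\bm{0} & \text{in (I)},\\
\bm{\Lambda}\bm{J}^{-1}\bm{s}^{(h)}(\bm{\alpha}) & \text{in (II)},\\
\bm{\eta}^{(h)}(\bm{\gamma})/e^{(h)}(\bm{\alpha})-\sum_k\bm{\eta}^{(k)}(\bm{\gamma}) & \text{in (III)}.
\end{cases}
\label{cdef}
\end{align}
The variables $\bm{v}$ and $\bm{\psi}$ are square integrable by \eqref{ign}, (R1), the finiteness of $\bm{J}$ and the inequality $\|\bm{\eta}^{(h)}\|^2\le\E[\|\bm{\xi}^{(h)}\|^2\mid\bm{z}]$.
Substituting $\bm{y}=\bm{X}\bm{\beta}+\bm{\varepsilon}$ into $\hat{\bm{g}}$ gives, with probability tending to one, the exact equation
\begin{align}
\hat{\bm{g}}-\hat{\bm{G}}\bm{\beta}=\PN\bm{\psi}(\hat{\bm{\theta}}).
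\label{exact}
\end{align}
In (II), the inserted term $\PN\bm{c}(\hat{\bm{\theta}})$ is zero by the likelihood equation.

This choice of $\bm{\psi}$ has two properties.
First, $\sum_he^{(h)}(\bm{\alpha})\bm{c}^{(h)}(\bm{\theta})=\bm{0}$ in every line of \eqref{cdef}, and so
\begin{align}
\sum_{h=1}^He^{(h)}(\bm{\alpha})\bm{\psi}^{(h)}(\bm{\theta})=\sum_{h=1}^H\bm{\xi}^{(h)}\qquad\text{for all $\bm{\theta}$ in the ball}.
\label{key}
\end{align}
In particular, $\E[\bm{\psi}]=\bm{0}$ by \eqref{ign} and \eqref{mom}.
Second, in (II) and (III),
\begin{align}
\E[\bm{\psi}\bm{s}^{\T}]=\bm{0}.
\label{orth}
\end{align}
In (II), the left side is $\bm{\Lambda}-\bm{\Lambda}\bm{J}^{-1}\bm{J}$.
In (III), $\E[\bm{\psi}^{(h)}\mid\bm{z}]=\sum_k\bm{\eta}^{(k)}$ for every $h$, so the left side is $\E[\sum_k\bm{\eta}^{(k)}\sum_he^{(h)}\bm{s}^{(h)\T}]$, which vanishes by \eqref{basic}.

Now differentiate \eqref{key} at $\bm{\theta}^*$, and take expectations using \eqref{ign}.
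Since the right side of \eqref{key} is free of $\bm{\theta}$, the product rule gives
\begin{align*}
\E\Big[\frac{\partial\bm{\psi}}{\partial\bm{\alpha}^{\T}}\Big]=-\E[\bm{\psi}\bm{s}^{\T}]=\bm{0},\qquad
\E\Big[\frac{\partial\bm{\psi}}{\partial\bm{\gamma}^{\T}}\Big]=\bm{0}.
\end{align*}
By \eqref{lln}, the derivative of $\PN\bm{\psi}(\bm{\theta})$ is thus uniformly $\oP(1)$ on the segment from $\bm{\theta}^*$ to $\hat{\bm{\theta}}$, whose length is $\OP(N^{-1/2})$.
Hence
\begin{align}
\PN\bm{\psi}(\hat{\bm{\theta}})=\PN\bm{\psi}+\oP(N^{-1/2}),
\label{plug}
\end{align}
which is trivially true in (I).
Finally, $\hat{\bm{G}}=\bm{I}+\oP(1)$ by the law of large numbers, \eqref{lln} and \eqref{ign}, and $\PN\bm{\psi}=\OP(N^{-1/2})$.
Therefore \eqref{exact} yields, in all three cases,
\begin{align}
\hat{\bm{\beta}}-\bm{\beta}=\PN\bm{\psi}+\oP(N^{-1/2}).
\label{main}
\end{align}

\subsection{Criteria for the three estimators}\label{sec3_3}

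Let us put the main term $\PN\bm{\psi}$ into the third term of \eqref{dec}.
The samples are independent and $\E[\bm{\psi}]=\bm{0}$, so by \eqref{ign} the penalty is
\begin{align}
2\E\Big[\sum_{i=1}^N\bm{v}_i^{\T}\PN\bm{\psi}\Big]
=2\E[\bm{v}^{\T}\bm{\psi}]
=2\sum_{h=1}^H\E\Big[\frac{d^{(h)}}{e^{(h)}}\|\bm{\xi}^{(h)}\|^2\Big]-2\sum_{h=1}^H\E\big[d^{(h)}\bm{\xi}^{(h)\T}\bm{c}^{(h)}\big].
\label{pen}
\end{align}
For $d^{(h)}=e^{(h)}$, the first sum is $\sigma^2p$ by \eqref{mom}.
In the second sum we insert \eqref{cdef}; in (III), conditioning on $\bm{z}$ then turns $\bm{\xi}^{(h)}$ into $\bm{\eta}^{(h)}$.
This proves the following theorem.

\begin{theorem}[\citealt{BabNin16}, Theorems 1--3]\label{th1}
Under the assumptions of Section \ref{sec2}, the criteria are
\begin{align*}
\wcp&=\sum_{i=1}^N\frac{1}{e_i}\|\bm{y}_i-\bm{X}_i\hat{\bm{\beta}}\|^2+2\sum_{h=1}^H\E\Big[\frac{1}{e^{(h)}}\|\bm{\xi}^{(h)}\|^2\Big]-2\Delta_1,\\
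\ucp&=\sum_{i=1}^N\|\bm{y}_i-\bm{X}_i\hat{\bm{\beta}}\|^2+2\sigma^2p-2\Delta_e,
\end{align*}
where $\Delta_1$ and $\Delta_e$ are the values, at $d^{(h)}=1$ and $d^{(h)}=e^{(h)}$ respectively, of
\begin{align*}
\Delta_d=
\begin{cases}
0 & \text{in (I)},\\[1mm]
\displaystyle\sum_{h=1}^H{\rm tr}\Big(\bm{\Lambda}\bm{J}^{-1}\E\big[d^{(h)}\bm{\xi}^{(h)}\bm{s}^{(h)\T}\big]^{\T}\Big) & \text{in (II)},\\[4mm]
\displaystyle\sum_{h=1}^H\E\Big[\frac{d^{(h)}}{e^{(h)}}\|\bm{\eta}^{(h)}\|^2\Big]-\sum_{h,k=1}^H\E\big[d^{(h)}\bm{\eta}^{(h)\T}\bm{\eta}^{(k)}\big] & \text{in (III)}.
\end{cases}
\end{align*}
\end{theorem}

Writing out $\bm{\xi}^{(h)}=\bm{X}^{(h)\T}\bm{\varepsilon}$, $\bm{\eta}^{(h)}=\bm{X}^{(h)\T}\E[\bm{\varepsilon}\mid\bm{z}]$ and $\bm{s}^{(h)}=(\partial e^{(h)}/\partial\bm{\alpha})/e^{(h)}$ gives the six original expressions term by term.

As in the original calculation, the weights in \eqref{dec} are the true ones.
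In (II) and (III), \wcp\ is computed with the weights $1/e_i(\hat{\bm{\alpha}})$, and using these in \eqref{dec} gives the same penalty.
Indeed, \eqref{plug} for case (II) shows that $\PN\{\bm{\xi}/e(\hat{\bm{\alpha}})\}=\PN(\bm{v}-\bm{\Lambda}\bm{J}^{-1}\bm{s})+\oP(N^{-1/2})$.
So $\bm{v}$ is replaced by $\bm{v}-\bm{\Lambda}\bm{J}^{-1}\bm{s}$, which leaves $\E[\bm{v}^{\T}\bm{\psi}]$ unchanged by \eqref{orth}.

\section{Discussion}\label{sec4}

\subsection{Meaning of the asymptotic evaluation}\label{sec4_1}

Let $R_N$ denote the third term on the right of \eqref{dec}.
For \wcp, we have $\E[\bm{v}]=\bm{0}$.
By \eqref{main} and the central limit theorem, $R_N$ converges in distribution to $2\bm{U}^{\T}\bm{V}$, where $(\bm{U},\bm{V})$ is centered Gaussian with the covariance matrix of $(\bm{v},\bm{\psi})$.
The mean of this limit is \eqref{pen}.
Thus \wcp\ is also valid under the definition by a weak limit used in \cite{BabNin21,BabNin25}, and $\E[R_N]$ converges to the penalty whenever $R_N$ is uniformly integrable.
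The same holds with estimated weights.

For \ucp, the mean $\E[\bm{v}]=\E[\bm{\xi}]$ need not vanish, and a bias of order $1/N$ in $\hat{\bm{\beta}}$ then contributes to $\E[R_N]$.
Such a contribution is known to arise when the losses for fitting and evaluation differ (\citealt{Shi00}).
The following example shows that it occurs already in case (I), with all variables bounded.

Let $H=2$, $m=p=1$ and $X^{(1)}=-X^{(2)}=1/\sqrt2$.
Let $\varepsilon=z=\pm1$ with equal probabilities, and let $e^{(1)}=(2+z)/4$.
All assumptions hold with $\sigma^2=1$, so the penalty in \ucp\ is $2$.
The pair $(\xi,e)$ equals $(1/\sqrt2,3/4)$ with probability $3/4$ and $(-1/\sqrt2,1/4)$ otherwise.
Let $r$ be the sample proportion of the first value, and put $u\equiv4r-3\in[-3,1]$.
Then $\PN\xi=(1+u)/(2\sqrt2)$, $\PN(\xi/e)=4u/(3\sqrt2)$ and $\hat{G}=(3-u)/3$, so that
\begin{align*}
R_N=\frac{2Nu(1+u)}{3-u}=\frac{2Nu}{3}+\frac{8Nu^2}{9}+\frac{8Nu^3}{9(3-u)}.
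\end{align*}
The binomial moments give $\E[u]=0$, $\E[u^2]=3/N$ and $\E[|u|^3]={\rm O}(N^{-3/2})$.
Hence $\E[R_N]\to8/3\neq2$.
The evaluation by a main term is therefore an essential part of the statement about \ucp, and it cannot be replaced by the limit of the exact expectation.

\subsection{Application to missing data analysis}\label{sec4_2}

Regression with outcomes missing at random needs no separate derivation.
Take $H=2$, let $a=1$ mean that the outcome is observed, and put $\bm{X}^{(2)}=\bm{0}$ and $\pi\equiv e^{(1)}$.
The missing outcomes then enter neither the estimators nor $R_N$, and their contributions to the other two terms of \eqref{dec} cancel.
By Theorem \ref{th1}, the penalty in \wcp\ is $2\E[\|\bm{\xi}^{(1)}\|^2/\pi]-2\Delta_1$, where $\Delta_1$ is
\begin{align*}
0,\qquad {\rm tr}(\bm{\Lambda}\bm{J}^{-1}\bm{\Lambda}^{\T}),\qquad \E\big[(1/\pi-1)\|\bm{\eta}^{(1)}\|^2\big]
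\end{align*}
in (I), (II) and (III), respectively, with
\begin{align*}
\bm{\Lambda}=\E\Big[\frac{\bm{\xi}^{(1)}}{\pi}\frac{\partial\pi}{\partial\bm{\alpha}^{\T}}\Big],\qquad
\bm{J}=\E\Big[\frac{1}{\pi(1-\pi)}\frac{\partial\pi}{\partial\bm{\alpha}}\frac{\partial\pi}{\partial\bm{\alpha}^{\T}}\Big].
\end{align*}
These are the penalties in Section 6.2 of \cite{BabNin16}, with one correction.
The denominator in $\bm{J}$ is printed there as $\pi$, which omits the information about $\bm{\alpha}$ carried by the samples with missing outcomes.

\end{document}
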